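# The Entropy Cost of Decisive Comparisons, With or Without Condorcet Cycles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to aggregate pairwise comparisons of $n$ items is to fit the distribution over rankings that has maximum entropy subject to the data. This choice is meant to assume as little as possible. We ask how little that can be when the data is *decisive*, meaning that every pair has a winner preferred by at least a fraction $1/2+\epsilon$ of the population. The winners may form cycles.

For fixed $\epsilon$, we show that every consistent distribution loses at least a fraction $\epsilon-o(1)$ of the entropy $\ln n!$, while a simple example loses at most a fraction $2\epsilon$. Acan, Devlin and Kahn had shown that the loss is a positive constant, and their bound was only quadratic in $\epsilon$ even without cycles. We obtain the exact constant $2\epsilon$ when the winners are transitive, and also when all margins lie in $[\epsilon,c\epsilon]$ for a fixed $c<3$. For margins that shrink with $n$, we determine the least possible loss up to a constant factor and find a transition at $\epsilon=n^{-2/3}$. As a consequence, on every decisive data set with fixed margin, the randomized mode algorithm of Ammar and Shah needs $(n!)^{\epsilon-o(1)}$ samples to come within a constant factor of the probability of the mode.

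**Keywords:** Ranking, Maximum Entropy, Tournaments, Lower Bounds

## 1. INTRODUCTION

Suppose a survey reports that, for every two movies in a catalog, at least 55% of viewers agree on which is better. These majorities need not fit into one ranking. Three equally large groups of viewers with fixed tastes always produce clear majorities, and those majorities can be cyclic.

Ammar and Shah [2] handle such conflicts by treating the data as marginals of a distribution over permutations. Where a distribution is needed, they choose the one of maximum entropy. To estimate its mode, they draw permutations uniformly at random and keep the best. Both steps lead to the same question: how close to uniform can the fitted distribution be? The answer limits how noncommittal the model is and how well uniform sampling can explore it.

An easy example sets the benchmark. Let a fraction $2\epsilon$ of the population share one ranking, and let everyone else rank at random. Every pair then has margin $\epsilon$, and at most a fraction $2\epsilon$ of the entropy is lost. One might hope to do far better, since biasing a coin by $\epsilon$ costs only $O(\epsilon^2)$ entropy and cycles give extra freedom. We prove that, for fixed $\epsilon$, the benchmark cannot be improved asymptotically by more than a factor of two.

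| Decisive data | Earlier lower bound [1] | This paper | Example |
|---|---|---|---|
| Arbitrary | a positive constant | $\epsilon$ | $2\epsilon$ |
| Margins in $[\epsilon,c\epsilon]$, $c<3$ | a positive constant | $2\epsilon$ | $2\epsilon$ |
| Transitive | order $\epsilon^2$ | $2\epsilon$ | $2\epsilon$ |

Table 1: The fraction of $\ln n!$ that is lost, for fixed $\epsilon$ and $n\to\infty$.

**Related Work.** Leighton and Moitra [8] conjectured that a fixed margin forces the loss of a constant fraction of the entropy, and proved this for transitive data. The closest work to ours is that of Acan, Devlin and Kahn [1]. They proved the conjecture by a regularity argument and gave a better constant, of order $\epsilon^2$, in the transitive case. They suggested that transitive data should be the extreme case and that $2\epsilon$ should be near the truth. We establish the value $2\epsilon$ for transitive data and show that this case is extreme up to a factor of two.

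Several of our tools are borrowed. Conditioning on random coordinates to reduce correlations is due to Montanari [10] and to Raghavendra and Tan [11]. Fourier expansions of the comparison function were used for ordering problems by Charikar, Makarychev and Makarychev [3]. Our packing bound follows the positivity method of Delsarte [4], with an extremal function of Logan [9]. Its transitive case is a standard use of Hilbert's inequality; compare Srinivasan and Yehudayoff [12]. The minimum trace norm of tournament matrices with entries exactly $\pm1$ was studied by Deng, Li, Shader and So [5]. Here the entries are only bounded below in magnitude.

**Our contributions.** The main contribution is a lower bound of the correct order for every pattern of winners and every size of margin. It rests on two results. The first represents comparison data, up to controlled errors, by the imaginary parts of inner products of complex vectors. The squared lengths of these vectors are paid for in entropy, at a sharp rate. The second shows that $k$ vectors whose pairwise imaginary parts stay away from zero must have average squared length $\Omega(\ln k)$. It makes no use of the signs, which is why cycles cause no difficulty.

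## 2. MODEL AND PROBLEM STATEMENT

**Model.** A ranking is a permutation $\sigma\in S_n$, and it prefers $i$ to $j$ if $\sigma(i)<\sigma(j)$. A population is a distribution $\mu$ on $S_n$. With entropy $H$ measured in nats, its *deficit* is
$$D(\mu)=\ln n!-H(\mu).$$
The deficit is convex in $\mu$. The maximum entropy model of [2] minimizes it subject to the data.

**Data.** Let $c_{ij}=\mathbb P_\mu[\sigma(i)<\sigma(j)]$. Put $b_{ij}=2c_{ij}-1$ for $i\ne j$ and $b_{ii}=0$, so that $B=[b_{ij}]$ is skew-symmetric. The *margin* of a pair is $|c_{ij}-1/2|$. For $0<\epsilon\le1/2$, a pair is *$\epsilon$-decisive* if its margin is at least $\epsilon$, that is, if $|b_{ij}|\ge2\epsilon$. We call $\mu$ and its data $\epsilon$-decisive if every pair is. We call them *transitive* if the items can be numbered so that $b_{ij}>0$ whenever $i<j$.

**Remarks.** It is convenient to generate a ranking by sorting labels $x\in[0,1)^n$ in increasing order. For a density $f$, write $\mathrm{KL}(f)=\int f\ln f$. If the labels have density $f$, the ranking has deficit at most $\mathrm{KL}(f)$, by data processing. Every $\mu$ arises with equality from the density $f(x)=n!\,\mu(\sigma_x)$, where $\sigma_x$ is the ranking given by $x$.

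Let $\psi$ be the function of period one with $\psi(u)=1-2u$ on $(0,1)$. For $0<|u|<1$ we have $\operatorname{sgn}u=\psi(u)+2u$. Hence
$$b_{ij}=\mathsf E\,\psi(x_j-x_i)+2\,\mathsf E[x_j-x_i].\tag{1}$$
The series $\psi(u)=\sum_{k\ge1}\frac{2}{\pi k}\sin 2\pi ku$ has uniformly bounded partial sums. So for *independent* labels with $\phi_i(k)=\mathsf E\,e^{2\pi\mathrm ikx_i}$,
$$\mathsf E\,\psi(x_j-x_i)=\sum_{k\ge1}\frac{2}{\pi k}\operatorname{Im}\big(\overline{\phi_i(k)}\,\phi_j(k)\big).\tag{2}$$
Inner products are conjugate-linear in the first argument. All asymptotic statements are for $n\to\infty$.

**Goal.** We wish to determine $D^*(n,\epsilon)$, the least deficit of an $\epsilon$-decisive distribution. Equivalently, $\ln n!-D^*(n,\epsilon)$ is the largest value that the maximum entropy program of [2] takes on $\epsilon$-decisive data.

**Result outline.** Section 3 states the bounds and the two lemmas behind them. Section 4 describes the distributions that give the upper bounds. Section 5 contains the proofs.

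## 3. MAIN RESULTS

### 3.1 The Entropy Deficit

The answer is governed by the parameter $N=n\epsilon^{3/2}$.

**THEOREM 1.** *Let $\epsilon=\epsilon(n)\in(0,1/2]$.*

*(a) If $N\to\infty$, then*
$$(1-o(1))\,\epsilon n\ln N\ \le\ D^*(n,\epsilon)\ \le\ (2+o(1))\,\epsilon n\ln N.$$

*(b) If $N=O(1)$, then $D^*(n,\epsilon)=\Theta(\epsilon^2n^{5/3})$.*

*Both upper bounds are achieved by transitive distributions.*

In particular, for fixed $\epsilon$, every $\epsilon$-decisive distribution has
$$H(\mu)\le(1-\epsilon+o(1))\ln n!.$$
In two cases the factor of two disappears.

**THEOREM 2.** *Let $N\to\infty$ and let $\mu$ be $\epsilon$-decisive. Suppose that $\mu$ is transitive, or that all its margins are at most $c\epsilon$ for a fixed $c<3$. Then*
$$D(\mu)\ge(2-o(1))\,\epsilon n\ln N.$$

For transitive data this is sharp, by Theorem 1. In the second case it is sharp whenever $\epsilon=n^{-o(1)}$, because all margins in the benchmark example equal $\epsilon$.

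The lower bound also tolerates many pairs that are nearly tied or were never observed.

**THEOREM 3.** *Fix $\epsilon\in(0,1/2]$ and $\alpha\in[0,1)$. If all but at most $n^{1+\alpha}$ pairs are $\epsilon$-decisive, then $D(\mu)\ge(1-\alpha-o(1))\,\epsilon n\ln n$. Some such distribution has $D(\mu)\le(2-2\alpha+o(1))\,\epsilon n\ln n$.*

### 3.2 From Entropy to Geometry

The first step applies to every distribution, decisive or not.

**LEMMA 1.** *Let $\mu$ have deficit $D$, and let $\eta=m/n$ for an integer $1\le m<n$. There are real numbers $a_i,r_{ij}$ and vectors $v_i$ in a complex Hilbert space such that*
$$b_{ij}=(a_j-a_i)+\operatorname{Im}\langle v_i,v_j\rangle+r_{ij}$$
*for all $i,j$, and*
$$\sum_i a_i^2\le2D,\qquad \sum_i\|v_i\|^2\le\frac{2D}{\pi(1-\eta)^2},\qquad \sum_{i<j}r_{ij}^2\le\frac{D}{\eta(1-\eta)}.$$

This gives a bound on the entropy that can be computed from the data without fitting a model. Let $\|B\|_*$ be the trace norm of $B$, the sum of its singular values.

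**THEOREM 4.** *If $\|B\|_*/n\to\infty$, then every distribution with data $B$ satisfies $D(\mu)\ge(\pi/2-o(1))\|B\|_*$. The constant $\pi/2$ is best possible.*

**Why Do Cycles Help So Little?** The second step is a packing bound, similar in form to Kraft's inequality. Parts (a) and (b) allow any pattern of signs.

**LEMMA 2.** *Let $v_1,\dots,v_k$ lie in a complex Hilbert space, and put $y_{ij}=\operatorname{Im}\langle v_i,v_j\rangle$.*

*(a) If $|y_{ij}|\ge1$ for all $i\ne j$, then $\sum_i e^{-\pi\|v_i\|^2}\le1$.*

*(b) If $1\le|y_{ij}|\le3$ for all $i\ne j$, then $\sum_i e^{-\pi\|v_i\|^2/2}\le1$.*

*(c) If $y_{ij}\ge1$ for all $i<j$, then $\ln k\le1+\frac\pi2\max_i\|v_i\|^2$.*

### 3.3 The Mode

Theorem 3 of [2] shows that the best of a few uniformly random permutations has nearly half the optimal weight, with high probability. The weight is the exponent in the model's probability. For the probability itself, we get the following limit on *every* decisive input.

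**COROLLARY 1.** *Fix $\epsilon>0$, and let $\mu$ be the maximum entropy model of any $\epsilon$-decisive data. Draw $L$ uniformly random permutations. For $0<\gamma\le1$, the probability that one of them satisfies $\mu(\sigma)\ge\gamma\max_{\sigma'}\mu(\sigma')$ is at most $L\gamma^{-1}(n!)^{-\epsilon+o(1)}$.*

## 4. MODELS WITH SMALL DEFICIT

The benchmark example is wasteful when $\epsilon$ is polynomially small. We improve on it by mixing three distributions of labels. They serve the pairs $i<j$ whose distance $d=j-i$ is large, small and intermediate, respectively.

**Drift.** Let $0\le a\le1$. The labels are independent, and $x_i$ has density $1+\frac{ai}{n}(2x-1)$.

**Blocks.** Let $1\le w\le n$ be an integer and let $0\le\tau\le1/w$. Cut the items into consecutive blocks of length $2w$, using a uniformly random offset. The two end blocks may be shorter. Given the offset, different blocks are independent. The labels in a block have density proportional to $(1+\tau Q)^2$, where $Q$ is the sum of $\psi(x_j-x_i)$ over the pairs $i<j$ in that block.

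**Waves.** Let $0\le\rho\le1/4$ and $0<\theta_0<\theta_1$, and put $K=\ln(\theta_1/\theta_0)$. Draw $\theta$ with density $1/(K\theta)$ on $[\theta_0,\theta_1]$, and draw $\xi$ uniformly from $[0,1)$. Given these, the labels are independent, and $x_i$ has density $1+2\sqrt\rho\cos2\pi(x-\theta i-\xi)$.

Write $\operatorname{Si}(u)=\int_0^u\frac{\sin s}{s}\,ds$.

**LEMMA 3.** *Let $i<j$ and $d=j-i$.*

*(a) The drift model has $b_{ij}=ad/(3n)$ and deficit at most $na^2$.*

*(b) The block model has $b_{ij}\ge0$, with $b_{ij}\ge\tau/6$ if $d\le w$. Its deficit is $O(nw\tau^2)$.*

*(c) The wave model has deficit at most $n(\rho+8\rho^{3/2})$, and*
$$b_{ij}=\frac{2\rho}{\pi K}\big[\operatorname{Si}(2\pi\theta_1d)-\operatorname{Si}(2\pi\theta_0d)\big].$$

## 5. PROOFS

Besides standard facts about entropy, we use two classical inequalities.

*The first Lebedev–Milin inequality* [6, Section 5.1]. For complex $\alpha_1,\dots,\alpha_\ell$,
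$$\ln\int_0^1\exp\Big(2\operatorname{Re}\sum_{k=1}^\ell\alpha_ke^{2\pi\mathrm ikx}\Big)dx\le\sum_{k=1}^\ell k|\alpha_k|^2.\tag{3}$$

*Hilbert's inequality* [7]. For complex $z_1,\dots,z_k$,
$$\Big|\sum_{i\ne j}\frac{\overline{z_i}z_j}{j-i}\Big|\le\pi\sum_i|z_i|^2.\tag{4}$$

### 5.1 Proof of Lemma 1

We first recall the dual form of (3). Let $f$ be a density on $[0,1)$, and put $\phi(k)=\int f(x)e^{2\pi\mathrm ikx}dx$. Every bounded function $u$ satisfies $\int fu\le\mathrm{KL}(f)+\ln\int e^u$. Take $u$ to be the exponent in (3), with $\alpha_k=\overline{\phi(k)}/k$. Then $\int fu=2\sum_{k\le\ell}|\phi(k)|^2/k$. Applying (3) and letting $\ell\to\infty$ gives
$$\sum_{k\ge1}\frac{|\phi(k)|^2}{k}\le\mathrm{KL}(f).\tag{5}$$

Represent $\mu$ by labels with density $n!\,\mu(\sigma_x)$. This density is bounded, so all the relative entropies below are finite.

*The linear term.* Put $a_i=\mathsf E[2x_i-1]$, and let $f_i$ be the density of $x_i$. Pinsker's inequality gives $a_i^2\le2\,\mathrm{KL}(f_i)$. Subadditivity of entropy gives $\sum_i\mathrm{KL}(f_i)\le D$. This proves the first bound.

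*Conditioning.* For $0\le t<n$, choose a uniformly random set $S$ of $t$ items and a uniformly random $i\notin S$. Let $g(t)$ be the expected value of $\mathrm{KL}$ for the conditional density of $x_i$ given $x_S$. The chain rule, applied in a random order, gives $\sum_{t=0}^{n-1}g(t)=D$. Moreover,
$$g(t+1)-g(t)=\mathsf E\,I(x_i;x_j\mid x_S)\ge0,$$
where $I$ is mutual information and $i,j$ are distinct random items outside $S$. Thus $g$ is nonnegative and nondecreasing, and $g(m)\le D/(n-m)$. We may therefore fix $t<m$ with
$$g(t)\le\frac{D}{n-m},\qquad g(t+1)-g(t)\le\frac{D}{m(n-m)}.\tag{6}$$

*The vectors.* Let $S$ be a uniformly random set of size $t$, independent of $x$. It misses a given pair with probability
$$p=\frac{(n-t)(n-t-1)}{n(n-1)}.$$
Put $\phi_i(k)=\mathsf E[e^{2\pi\mathrm ikx_i}\mid S,x_S]$. In the Hilbert space of square-integrable $\ell^2$-valued functions of $(S,x_S)$, define
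$$v_i=\frac{\mathbb I_{\{i\notin S\}}}{\sqrt p}\Big(\sqrt{\tfrac{2}{\pi k}}\,\phi_i(k)\Big)_{k\ge1}.$$
By (5), (6) and $n-t-1\ge n-m$,
$$\sum_i\|v_i\|^2\le\frac2\pi\cdot\frac{(n-t)g(t)}{p}\le\frac2\pi\cdot\frac{n^2D}{(n-m)^2}.$$
This is the second bound.

*The remainder.* By (1), the decomposition holds with $r_{ii}=0$ and
$$r_{ij}=\mathsf E\,\psi(x_j-x_i)-\operatorname{Im}\langle v_i,v_j\rangle\qquad(i\ne j).$$
Condition on the event $i,j\notin S$. The first term is the average of the integral of $\psi(x_j-x_i)$ against the joint law of $(x_i,x_j)$ given $(S,x_S)$. By (2), the second term is the same average with this joint law replaced by the product of its marginals. Since $|\psi|\le1$, the inequalities of Pinsker and Jensen give
$$r_{ij}^2\le2\,\mathsf E\big[I(x_i;x_j\mid x_S)\,\big|\,i,j\notin S\big].$$
Summing over pairs and using (6),
$$\sum_{i<j}r_{ij}^2\le n(n-1)\big(g(t+1)-g(t)\big)\le\frac{D}{\eta(1-\eta)}.\qquad\square$$

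### 5.2 Proof of Lemma 2

Write the Gram matrix as $Z=[\langle v_i,v_j\rangle]=[u_{ij}+\mathrm iy_{ij}]$. Both $Z$ and its entrywise conjugate $\overline Z$ are positive semidefinite. For $0\le t\le T$, so is
$$\frac{T+t}{2}Z+\frac{T-t}{2}\overline Z=[\,Tu_{ij}+\mathrm ity_{ij}\,].$$
By the Schur product theorem, every entrywise power of this matrix is positive semidefinite. Hence its entrywise exponential is the all-ones matrix plus a positive semidefinite matrix. For real $p_1,\dots,p_k$ it follows that
$$\sum_{i,j}p_ip_j\,e^{Tu_{ij}}\cos(ty_{ij})\ge\Big(\sum_ip_i\Big)^2.\tag{7}$$
Choose $p_i=e^{-T\|v_i\|^2}$. The diagonal terms on the left then add up to $\sum_ip_i$.

For (a), take $T=\pi$ and average (7) over $t\in[0,\pi]$ with density $\frac12\sin t$. We have
$$\frac12\int_0^\pi\sin t\,\cos(ty)\,dt=\frac{1+\cos\pi y}{2(1-y^2)},$$
with value $0$ at $y=\pm1$. This is nonpositive for $|y|\ge1$, so every averaged off-diagonal term is nonpositive. Thus $\sum_ip_i\ge(\sum_ip_i)^2$, which proves (a).

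For (b), take $t=T=\pi/2$. Since $\cos(\pi y/2)\le0$ for $1\le|y|\le3$, the same conclusion follows.

For (c), apply (4) to each coordinate in an orthonormal basis and add. This gives
$$\pi\sum_i\|v_i\|^2\ge2\sum_{i<j}\frac{y_{ij}}{j-i}\ge2\sum_{d=1}^{k}\frac{k-d}{d}\ge2k(\ln k-1).\qquad\square$$

### 5.3 Proof of Theorems 1–3: lower bounds

We pass to a large set of items on which only the middle term of Lemma 1 matters. Put
$$\kappa=\frac{D(\mu)}{n},\qquad z=\frac{\kappa}{\epsilon},\qquad h=1+\frac{\kappa}{\epsilon^2}.$$

**PROPOSITION 1.** *Suppose that all but at most $\Delta n$ pairs are $\epsilon$-decisive. Apply Lemma 1 with $\eta\le1/10$. There is a set $V$ of items, all of whose pairs are $\epsilon$-decisive, such that*
$$|V|\ge\frac{\eta^7n}{80(\Delta+h)\sqrt h}$$
*and, for all $i,j\in V$,*
$$\|v_i\|^2\le\frac{2\kappa}{\pi(1-\eta)^3},\qquad\big|b_{ij}-\operatorname{Im}\langle v_i,v_j\rangle\big|\le2\eta\epsilon.$$

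PROOF. By Markov's inequality, at most $(1-\eta)n$ items violate the bound on $\|v_i\|^2$, and at most $\eta n/2$ items have $a_i^2>4\kappa/\eta$. Discard both kinds. At least $\eta n/2$ items remain.

Join two remaining items by an edge if their pair is not $\epsilon$-decisive or if $|r_{ij}|>\eta\epsilon$. There are at most $\Delta n+2\kappa n/(\eta^3\epsilon^2)$ edges. So one plus the average degree is at most $8(\Delta+h)/\eta^4$. By Turán's theorem, there is an independent set of size at least $\eta^5n/(16(\Delta+h))$.

On this set, the values $a_i$ lie in an interval of length $4\sqrt{\kappa/\eta}$. That interval is covered by at most
$$1+\frac{4\sqrt\kappa}{\eta^{3/2}\epsilon}\le\frac{5\sqrt h}{\eta^2}$$
intervals of length $\eta\epsilon$. Let $V$ consist of the items in the most populated one. Then $|a_j-a_i|+|r_{ij}|\le2\eta\epsilon$ on $V$. $\square$

Fix a small $\eta_0\le1/10$ and take $\eta=\lfloor\eta_0n\rfloor/n$, which lies in $[\eta_0/2,\eta_0]$ for large $n$. Divide the vectors indexed by $V$ by $\sqrt{2\epsilon(1-\eta)}$. They now satisfy the hypothesis of Lemma 2(a), and their squared lengths are at most $z/(\pi(1-\eta)^4)$. Therefore
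$$\ln\frac{\eta^7n}{80(\Delta+h)\sqrt h}\ \le\ \ln|V|\ \le\ 1+\frac{z}{\chi(1-\eta)^4}\tag{8}$$
holds with $\chi=1$.

Under either hypothesis of Theorem 2, it holds with $\chi=2$. Indeed, on $V$ the imaginary parts have the same signs as the $b_{ij}$, so Lemma 2(c) applies to transitive data. If the margins are at most $c\epsilon$, the rescaled imaginary parts have magnitude at most $(c+\eta)/(1-\eta)$. This is at most $3$ for small $\eta_0$, so Lemma 2(b) applies.

*Theorems 1(a) and 2.* Here $\Delta=0$ and $h\le(1+z)/\epsilon$. If $z>2\ln N$, there is nothing to prove. Otherwise the left side of (8) is at least
$$\ln N-\tfrac32\ln(1+z)-O_{\eta_0}(1)=(1-o(1))\ln N.$$
Thus $z\ge\chi(1-\eta_0)^4(1-o(1))\ln N$. Since $D(\mu)=z\epsilon n$ and $\eta_0$ is arbitrarily small, both bounds follow.

*Theorem 1(b).* Take $\Delta=0$ and $\eta_0=1/10$. If $z\ge1$, then $D(\mu)\ge\epsilon n=N^{-2/3}\epsilon^2n^{5/3}$, which suffices because $N$ is bounded. If $z<1$, then (8) gives $h^{3/2}=\Omega(n)$. Hence $\kappa=\Omega(\epsilon^2n^{2/3})$, as required.

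*Theorem 3.* Take $\Delta=n^\alpha$. We may assume $z\le\ln n$, so that $h=O(\ln n)$. The left side of (8) is then $(1-\alpha-o(1))\ln n$, and we conclude as in the first case. $\square$

### 5.4 Proof of Lemma 3

We use the convexity of $\mathrm{KL}$ and the bound $\mathrm{KL}(f)\le\int(f-1)^2$.

(a) Put $\alpha_i=ai/n$. Integrate $\operatorname{sgn}(x'-x)$ against $(1+\alpha_i(2x-1))(1+\alpha_j(2x'-1))$. The constant term and the product term vanish by antisymmetry. The other two terms give $(\alpha_j-\alpha_i)/3$. The deficit is at most $\sum_i\alpha_i^2/3\le na^2$.

(b) Consider one block, and take expectations under independent uniform labels. A product of factors $\psi(x_j-x_i)$ has mean zero if some item occurs in exactly one factor. It also has mean zero if the number of factors is odd, by the symmetry $x\mapsto1-x$. Finally, $\mathsf E\,\psi^2=1/3$.

It follows that $\mathsf E(1+\tau Q)^2=1+s$, where $s=\tau^2\mathsf EQ^2\le\frac23\tau^2w^2\le1$. For a pair $i<j$ in the block, it also follows that
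$$\mathsf E\big[\psi(x_j-x_i)(1+\tau Q)^2\big]=\frac{2\tau}{3}.$$
The density of the block is unchanged by a common shift of its labels modulo one, so each label is uniform. Given the offset, (1) shows that a pair inside a block has $b_{ij}=2\tau/(3(1+s))\ge\tau/3$, while a pair in different blocks has $b_{ij}=0$. A pair with $d\le w$ shares a block with probability at least $1/2$. This proves the claims about $b_{ij}$.

A nonzero term in the expansion of $\mathsf EQ^4$ involves at most four items, so $\mathsf EQ^4=O(w^4)$. The $\mathrm{KL}$ of one block is therefore at most
$$\operatorname{Var}(2\tau Q+\tau^2Q^2)\le4s+\tau^4\mathsf EQ^4=O(\tau^2w^2).$$
There are $O(n/w)$ blocks.

(c) Given $\theta$ and $\xi$, we have $\phi_i(1)=\sqrt\rho\,e^{2\pi\mathrm i(\theta i+\xi)}$ and $\phi_i(k)=0$ for $k\ge2$. Averaging over $\xi$ makes every label uniform. By (1) and (2), the value of $b_{ij}$ given $\theta$ is $\frac{2\rho}{\pi}\sin2\pi\theta d$. Averaging over $\theta$ gives the formula. The bound on the deficit follows from $(1+u)\ln(1+u)\le u+u^2/2+|u|^3$ for $|u|\le1$. $\square$

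### 5.5 Proof of Theorems 1 and 3: upper bounds

*Theorem 1(a).* If $\epsilon\ge(\ln n)^{-2}$, then $\ln N\sim\ln n$. The benchmark example has deficit at most $2\epsilon\ln n!$ by convexity, which suffices.

Suppose then that $\epsilon<(\ln n)^{-2}$. Fix $0<\eta\le1/14$ and set
$$\tau=\frac{60\epsilon}{\eta},\quad w=\lfloor1/\tau\rfloor,\quad a=\sqrt\tau,\quad W=n\sqrt\tau,$$
$$\theta_0=\frac{\eta}{W},\quad\theta_1=\frac1{\eta w},\quad\rho=\frac{2\epsilon K}{1-7\eta}.$$
Then $K=\ln N+O_\eta(1)$ and $\rho\to0$, and all parameters are admissible for large $n$. Mix the wave, drift and block models with weights $1-2\eta$, $\eta$ and $\eta$.

For $u>0$ we have $0\le\operatorname{Si}(u)\le\min\{u,2\}$ and $\operatorname{Si}(u)\ge\pi/2-2/u$. If $w\le d\le W$, the wave model therefore has $b_{ij}\ge(1-5\eta)\rho/K$. The other two models have $b_{ij}\ge0$. So the mixture has
$$b_{ij}\ge\frac{(1-2\eta)(1-5\eta)}{1-7\eta}\cdot2\epsilon\ge2\epsilon.$$
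For any other $d$, the wave model has $b_{ij}\ge-2\rho/K\ge-8\epsilon$, while the drift model or the block model has $b_{ij}\ge\tau/6$. So the mixture has $b_{ij}\ge\eta\tau/6-8\epsilon=2\epsilon$.

The mixture is thus transitive and $\epsilon$-decisive. Its deficit is at most
$$(1+o(1))n\rho+O(n\tau)=\frac{2+o(1)}{1-7\eta}\,\epsilon n\ln N.$$
Since $\eta$ is arbitrarily small, the bound follows.

*Theorem 1(b).* Let $N\le A$ for a constant $A\ge1$. Set
$$w=\Big\lfloor\frac{n^{2/3}}{24A^{2/3}}\Big\rfloor,\qquad\tau=24\epsilon,\qquad a=\frac{12\epsilon n}{w}.$$
For large $n$ we have $\tau\le1/w$ and $a\le1$. The equal mixture of the block and drift models has $b_{ij}\ge2\epsilon$ for all $i<j$. Its deficit is $O(nw\tau^2+na^2)=O(\epsilon^2n^{5/3})$.

*Theorem 3.* Split the items into $q\le\lceil n^{1-\alpha}\rceil$ groups of size at most $\lceil n^\alpha\rceil$. The uniform distribution on rankings that list the groups in a fixed order has deficit at most $n\ln q$. Give it weight $2\epsilon$, and give the remaining weight to the uniform distribution on $S_n$. Pairs in different groups have margin $\epsilon$, and there are at most $n^{1+\alpha}$ other pairs. The deficit is at most $2\epsilon n\ln q$. $\square$

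### 5.6 Proof of Theorem 4

Apply Lemma 1 with $\eta=\lfloor\eta_0n\rfloor/n$ for a small fixed $\eta_0$. The matrix $[a_j-a_i]$ is a difference of two matrices of rank at most one, and has trace norm at most $2\sqrt{2nD}$. The trace norm of $[r_{ij}]$ is at most $\sqrt n$ times its Frobenius norm. If $Z$ is the Gram matrix of the $v_i$, the remaining term is $(Z-\overline Z)/(2\mathrm i)$, whose trace norm is at most $\operatorname{tr}Z$. Hence
$$\|B\|_*\le\frac{2D}{\pi(1-\eta_0)^2}+O_{\eta_0}\big(\sqrt{nD}\big).$$
If $\|B\|_*/n\to\infty$, then $D/n\to\infty$, so the last term is $o(D)$. Letting $\eta_0\to0$ proves the bound.

For sharpness, let $\mu$ be concentrated on the identity, so that $D=\ln n!$. By (4), the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has operator norm at most $\pi$. Pairing it with $B$ gives
$$\|B\|_*\ge\frac1\pi\sum_{i\ne j}\frac1{|j-i|}\ge\frac2\pi\,n(\ln n-1).\qquad\square$$

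### 5.7 Proof of Corollary 1

The mode has probability at least $e^{-H(\mu)}=e^{D(\mu)}/n!$. So at most $\gamma^{-1}e^{-D(\mu)}n!$ permutations satisfy the stated inequality. By Theorem 1, $D(\mu)\ge(\epsilon-o(1))\ln n!$. A union bound over the $L$ draws completes the proof. $\square$

## 6. CONCLUSION

Decisive comparisons force every consistent model, including the maximum entropy one, to give up entropy. We have determined the least possible loss up to a constant factor for all margins, and up to a factor of $2+o(1)$ when $\epsilon\gg n^{-2/3}$. Condorcet cycles do not change its order.

We have not removed the factor of two for data that is cyclic and also has widely different margins. This factor is lost only in Lemma 2(a). If that inequality holds with $\pi/2$ in place of $\pi$, then the proof above gives $D^*(n,\epsilon)\sim2\epsilon n\ln N$ whenever $N\to\infty$.
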